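\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\FF}{\mathsf F}
\newcommand{\LL}{\mathsf L}
\newcommand{\op}{\mathsf{op}}
\newcommand{\trn}{\mathsf{tr}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{An Equivalence Principle for Random Inner-Product Kernel Matrices\\ with Arbitrary Kernels and Scalings}
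\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the matrix obtained by applying a kernel to the pairwise inner products of $n$ independent uniform points on the unit sphere in $\R^d$. For $n\asymp d^\ell$ and kernels that are uniformly approximable in $L^2$ by polynomials, Lu and Yau showed that its spectrum is asymptotically that of a shifted Wishart matrix plus an independent GOE matrix. We extend this equivalence principle to measurable kernels with no moment assumption. The GOE matrix must then be replaced by a Wigner matrix whose entries have the law of a residual of the kernel. Our hypothesis on the kernel is necessary up to a polynomial of degree less than $\ell$, and the law of Lu and Yau persists exactly when a Lindeberg condition holds.

We also remove the relation between $n$ and $d$. Assuming only that both diverge, we prove that the possible limiting spectral distributions are exactly the free convolutions of a freely infinitely divisible law with the limiting law of a L\'evy--Khintchine Wigner matrix. In the polynomial regime the equivalence holds for isotropic Gaussian data as well.
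\end{abstract}

\tableofcontents

\section{Introduction}

Take $n$ independent uniform points $x_1,\dots,x_n$ on the sphere $\mathcal S^{d-1}$ and a Borel function $g:[-1,1]\to\R$, which may depend on $n$ and $d$. The associated kernel matrix $A=A[g]$ is
\begin{equation}\label{eq:A}
A_{ij}=\begin{cases} g(x_i\T x_j)& i\ne j,\\ 0& i=j.\end{cases}
\end{equation}
We write $\varrho_A=\frac1n\sum_i\delta_{\lambda_i(A)}$ for its empirical spectral distribution (ESD). All normalizing factors are absorbed in $g$; the customary choice is $g(s)=n^{-1/2}f_d(\sqrt d\,s)$. This paper determines the weak limits of $\varrho_A$ as $n,d\to\infty$.

Matrices of this form underlie kernel methods and covariance thresholding, and they include the adjacency matrices of random geometric graphs. Cheng and Singer \cite{CS} found the limiting ESD when $n\asymp d$. Lu and Yau \cite{LY} treated $n\asymp d^\ell$ for every fixed integer $\ell\geq1$. Their equivalence principle states that $A$ has the same limiting ESD as a linear combination of a shifted Wishart matrix and an independent matrix from the Gaussian orthogonal ensemble (GOE). The limit is therefore the free convolution of a Marchenko--Pastur (MP) law and a semicircle law. Dubova, Lu, McKenna and Yau \cite{DLMY} extended this to non-integer $\ell$ and to data with i.i.d.\ coordinates.

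These results require $f_d$ to be approximable in $L^2$ by polynomials of bounded degree, uniformly in $d$. This forces all entries of a typical row of $A$ to be small. It excludes kernels with strong singularities, as well as thresholds that keep a bounded number of entries per row. For such kernels the conclusion is in fact false.

Our main contribution is an equivalence principle without this restriction. We split the kernel as $g=p+r$, with $p$ a polynomial, and show that $A[r]$ behaves like a matrix with \emph{independent} entries of the same marginal law, free from $A[p]$. There are three results.
\begin{itemize}
\item For polynomial and subexponential scalings, $A$ is equivalent to a shifted Wishart matrix plus an independent, possibly heavy-tailed, Wigner matrix. The only hypothesis on $g$ is that a row of $A$ has Euclidean norm bounded in probability (Theorem~\ref{thm:equiv}).
\item For arbitrary $n,d\to\infty$, the same holds with the MP law replaced by a freely infinitely divisible law (Theorem~\ref{thm:general}).
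\item The hypotheses are necessary. If the ESD of any sequence of matrices \eqref{eq:A} is tight, then Theorem~\ref{thm:general} applies along subsequences. This identifies all possible limits (Theorem~\ref{thm:converse}).
\end{itemize}

Section~\ref{sec:results} contains the statements, an informal explanation and examples. Section~\ref{sec:related} reviews earlier work. The equivalence principle is proved in Section~\ref{sec:proof} and its converse in Section~\ref{sec:converse}. Section~\ref{sec:gauss} treats Gaussian data, and Section~\ref{sec:summary} lists open questions. Auxiliary results are in the appendices.

\subsection{Notation}

\emph{Asymptotics}: Limits are taken as $n\to\infty$ through an infinite set of integers, with $d=d_n\to\infty$. The dependence of kernels on $n$ is suppressed. A sequence of finite measures is \emph{tight} if the total masses are bounded and the masses outside $[-K,K]$ tend to zero uniformly as $K\to\infty$. For probability measures, $\dist(\rho,\rho')$ is the supremum of $|\int\varphi\,d\rho-\int\varphi\,d\rho'|$ over $1$-Lipschitz functions $\varphi$ of total variation at most $1$. It metrizes weak convergence.

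\emph{Values of a kernel}: Let $\xi=x_1\T x_2$. We set
\[
\|g\|_q=\big(n\EE|g(\xi)|^q\big)^{1/q}\quad(1\le q<\infty),\qquad \|g\|_0=n\PP(g(\xi)\ne0),\qquad \bar g=g\,\one(|g|\le1),
\]
and $\|g\|_\infty$ is the essential supremum of $|g|$.

\emph{Eigenvalues of a kernel}: Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$, let $D_k=N_0+\dots+N_k$, and let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. Let $\sigma_n$ be the uniform measure of total mass $n$ on the sphere. If $\|g\|_2<\infty$, the operator on $L^2(\sigma_n)$ with kernel $g(x\T y)$ has eigenvalue $t_k(g)=n\EE[g(\xi)P_k(\xi)]$ on the harmonics of degree $k$, and
\begin{equation}\label{eq:expand}
g=\sum_k\frac{N_k}{n}t_k(g)P_k,\qquad \|g\|_2^2=\sum_k\frac{N_k}n t_k(g)^2 .
\end{equation}
The \emph{component} of $g$ on a set of degrees is the corresponding partial sum. We put $\|g\|_\op=\sup_k|t_k(g)|$ and $\|g\|_\trn=\sum_k\frac{N_k}n|t_k(g)|$. Since $|P_k|\le1$, we have $\|g\|_\op\le\|g\|_1$ and $\|g\|_\infty\le\|g\|_\trn$.

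\emph{Two measures}: With $\psi(y)=y^2/(1+y^2)$, the values and the eigenvalues of $g$ are recorded by
\[
\Pi_g(\cdot)=n\EE\big[\psi(g(\xi))\,\one(|g(\xi)|\in\cdot\,)\big],\qquad
\Theta_g=\sum_k\frac{N_k}n\psi(t_k(g))\,\delta_{t_k(g)} .
\]
Tightness of either measure is preserved if $g$ is multiplied by a constant, or if a kernel with bounded $\|\cdot\|_2$ is added to $g$. This follows from $\psi(y+y')\le2\psi(y)+2\psi(y')$ and Chebyshev's inequality, and we use it without comment.

\section{An Asymptotic Equivalence Principle}\label{sec:results}

\subsection{Polynomial and Subexponential Scalings}

Suppose first that there are integers $\ell=\ell_n\ge0$ with
\begin{equation}\label{eq:scaling}
N_\ell=O(n),\qquad N_{\ell+1}/n\to\infty .
\end{equation}
For fixed $\ell$ this means $d^\ell\lesssim n\ll d^{\ell+1}$. We also allow $\ell\to\infty$, and then \eqref{eq:scaling} holds along subsequences whenever $\log n=o(d)$. It always implies $D_{\ell-1}=o(n)$. Both facts are checked in Appendix~\ref{app:geg}.

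\begin{assumption}\label{as:row}
The measures $\Pi_g$ are tight. Equivalently,
\[
\sup_n\, n\EE\min\{g(\xi)^2,1\}<\infty\qquad\text{and}\qquad \lim_{K\to\infty}\limsup_{n\to\infty}\,n\PP(|g(\xi)|>K)=0 .
\]
\end{assumption}

The off-diagonal entries of a row of $A$ are i.i.d., so this says that $\sum_jA_{1j}^2$ is bounded in probability.

\begin{theorem}\label{thm:equiv}
Suppose that \eqref{eq:scaling} and Assumption~\ref{as:row} hold. Let $p$ be the component of $\bar g$ on the degrees $k\le\ell$, let $r=g-p$, and let $\mu_k=\sqrt{N_k/n}\,t_k(\bar g)$. Define
\begin{equation}\label{eq:B}
B=\frac{\mu_\ell}{\sqrt{nN_\ell}}\big(W\T W-N_\ell I\big)+H .
\end{equation}
Here $W\in\R^{N_\ell\times n}$ has i.i.d.\ standard Gaussian entries, and $H$ is an independent symmetric matrix with zero diagonal whose entries above the diagonal are independent copies of $r(\xi)$. Then $\dist(\varrho_A,\varrho_B)\to0$ almost surely.
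\end{theorem}

\begin{corollary}\label{cor:lind}
In the setting of Theorem~\ref{thm:equiv}, the following are equivalent.
\begin{enumerate}
\item[(a)] $n\PP(|g(\xi)|>\delta)\to0$ for every $\delta>0$.
\item[(b)] Every subsequential limit of $\EE\varrho_A$ is the free convolution of a centered and scaled MP law with a semicircle law, where either factor may be degenerate.
\item[(c)] Every subsequential limit of $\EE\varrho_A$ has compact support.
\end{enumerate}
In that case $H$ can be replaced in \eqref{eq:B} by $(\|\bar g\|_2^2-\sum_{k\le\ell}\mu_k^2)^{1/2}$ times a GOE matrix.
\end{corollary}

\begin{remark}
Under the hypotheses of \cite[Theorem 2]{LY}, the variables $f_d(\sqrt d\,\xi)^2$ are uniformly integrable, by the polynomial approximation in the proof given there. Thus Assumption~\ref{as:row} and (a) hold, and $\|g-\bar g\|_2\to0$. Corollary~\ref{cor:lind} therefore contains that theorem. It does not give the convergence rate that \cite[Theorem 1]{LY} provides for polynomial kernels.
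\end{remark}

\subsection{A Heuristic Explanation of the Equivalence Principle}

There are two ways in which $A$ can differ from a GOE matrix. First, $g$ may have about $n$ eigenvalues of order one. These are detected by products of entries around cycles, and they produce the MP law. Second, $g$ may take values of order one with probability about $1/n$. These are detected by high powers of a single entry, and they produce the laws of sparse and heavy-tailed matrices. Replacing spherical harmonics by Gaussians captures only the first effect. Replacing the entries by independent copies captures only the second.

In high dimension the two effects come from different parts of the kernel. A kernel supported on an event of probability $O(1/n)$ has only $o(n)$ eigenvalues of order one. A bounded operator of rank $O(n)$ has a kernel that is small outside an event of probability $o(1/n)$. One can therefore apply each replacement to its own part of $g$, and the result is \eqref{eq:B}.

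\subsection{General Scalings and a Converse}

The general statement involves two families of laws, which are reviewed in Appendix~\ref{app:laws}. For a finite measure $\Theta$ on $\R$, let $\FF_\Theta$ be the law with $R$-transform
\begin{equation}\label{eq:R}
R(w)=\int\frac{w+t}{1-tw}\,\Theta(dt)=\int\Big(t+\frac{(1+t^2)w}{1-tw}\Big)\Theta(dt).
\end{equation}
The freely infinitely divisible laws are exactly the translates of these. If $\Theta$ is a single atom at $t\neq0$, then $\FF_\Theta$ is an affine image of an MP law.

For a finite measure $\Pi$ on $[0,\infty)$, let $\LL_\Pi$ be the limiting ESD of a Wigner matrix whose entries $Y$ are symmetrically distributed and satisfy $n\EE[\psi(Y)\one(|Y|\in\cdot\,)]\to\Pi$ weakly. This family was studied in \cite{Jung}. It contains the semicircle laws, the laws of L\'evy matrices, and those of Erd\H os--R\'enyi graphs of constant mean degree.

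Call a sequence of kernels $h$ \emph{flat} if $h=h_1+h_2$ with $\|h_1\|_2\to0$ and $\|h_2\|_\op\to0$. Flat sequences form a vector space. If $h$ is flat, then
\begin{equation}\label{eq:flat}
\sum_{k:\,|t_k(h)|>\delta}\frac{N_k}n t_k(h)^2\to0\qquad\text{for every }\delta>0,
\end{equation}
because $|t_k(h)|\le2|t_k(h_1)|$ on these degrees once $n$ is large.

\begin{assumption}\label{as:split}
We have $g=p+r$, where $p$ is a polynomial of arbitrary degree, and there are finite measures $\Theta,\Pi$ such that
\begin{enumerate}
\item[(a)] $\Theta_p\to\Theta$ weakly, and $\Theta(\{0\})=0$;
\item[(b)] $\Pi_r\to\Pi$ weakly, and $\bar r$ is flat.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:general}
Let $n,d\to\infty$ at arbitrary rates. Suppose that Assumption~\ref{as:split} holds, and put $b_n=\int t\,\Theta_p(dt)$. Then the ESD of $A+b_nI$ converges weakly to $\FF_\Theta\boxplus\LL_\Pi$ almost surely.
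\end{theorem}

The next theorem shows that no other behavior is possible.

\begin{theorem}\label{thm:converse}
Let $n,d\to\infty$ at arbitrary rates, and let $g$ be any sequence of Borel kernels.
\begin{enumerate}
\item[(a)] If $\EE\varrho_A$ is tight, every subsequence has a further subsequence along which Assumption~\ref{as:split} holds and $b_n$ converges. Hence every probability measure that is a subsequential limit of $\EE\varrho_A$ has the form $\FF\boxplus\LL_\Pi$, with $\FF$ freely infinitely divisible.
\item[(b)] If $\log n=o(d)$, the law $\FF$ in (a) can be taken to be a point mass or an affine image of an MP law.
\item[(c)] Suppose that \eqref{eq:scaling} holds with $N_\ell\asymp n$. Then $\EE\varrho_A$ is tight if and only if $g=p_0+g_0$, where $g_0$ satisfies Assumption~\ref{as:row} and $p_0$ is a polynomial of degree less than $\ell$ with $p_0(1)=O(1)$.
\item[(d)] Every law of the form in (a) is the almost sure limit of $\varrho_A$ for some choice of $d\to\infty$ and $g$.
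\end{enumerate}
\end{theorem}

\subsection{Examples}

When the small values of the kernel carry no variance, the geometry has no effect on the limit.

\begin{corollary}\label{cor:jump}
Let $n,d\to\infty$ at arbitrary rates. If $\Pi_g\to\Pi$ weakly and $\Pi(\{0\})=0$, then $\varrho_A\to\LL_\Pi$ almost surely.
\end{corollary}

\begin{example}[Singular kernels]
Let $0<\alpha<2$ and $g(s)=(n\sqrt{2d/\pi}\,|s|)^{-1/\alpha}$ for $s\neq0$. The density of $\xi$ shows that $n\PP(g(\xi)>y)$ tends to $y^{-\alpha}$ and is at most $Cy^{-\alpha}$. Corollary~\ref{cor:jump} applies with $\Pi(dy)=\alpha\psi(y)y^{-1-\alpha}dy$, and the limit is the law of Ben Arous and Guionnet \cite{BG}. If $N_\ell/n\to\phi\in(0,\infty)$ and we add a fixed nonzero multiple of $P_\ell$ to $g$, Theorem~\ref{thm:general} gives the free convolution of this law with a centered and scaled MP law.
\end{example}

\begin{example}[Graphs of constant mean degree]
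Let $g=\one_S$, where $S$ is any Borel set with $n\PP(\xi\in S)\to c>0$. Then $\varrho_A$ converges to the spectral law of the Erd\H os--R\'enyi graph of mean degree $c$, however slowly $d$ diverges. For $S=[\tau,1]$ and $d/\log n\to\infty$ this is \cite[Theorem 2]{CZ}.

The condition $d\to\infty$ cannot be dropped. Fix $d$ and take $S=[\tau,1]$. Any two points within half the connection angle of $x_1$ are adjacent, so $\frac1n\EE\tr A^3$ is bounded away from zero. Since $\frac1n\EE\tr A^4$ is bounded, no limit of $\EE\varrho_A$ is symmetric, whereas every $\LL_\Pi$ is.
\end{example}

\section{Related Work}\label{sec:related}

\emph{Random kernel matrices}: Expanding the kernel in orthogonal polynomials is an idea of Cheng and Singer \cite{CS}. In the linear regime, Do and Vu \cite{DV} proved universality in the data, and Fan and Montanari \cite{FM} recognized the limit as a free convolution. In the polynomial regime, Misiakiewicz \cite{Mis} obtained the MP law for the critical Gegenbauer polynomial, independently of \cite{LY}. The closest results to ours are \cite{LY,DLMY}, in which every limit is an MP law convolved with a semicircle law. The theorem of \cite{DLMY} allows more general data than ours, for a fixed, piecewise continuous kernel of polynomial growth. Some regularity is needed at that level of generality, since discrete data see the kernel only on a Lebesgue null set. Recent work on sample covariance matrices with dependent coordinates includes MP laws for tensor powers \cite{CM} and local laws \cite{FMPW}.

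\emph{Geometric graphs}: Cao and Zhu \cite{CZ} studied sparse threshold kernels. They obtained the semicircle law for diverging mean degree and the Erd\H os--R\'enyi law for constant mean degree, under lower bounds on $d$. Their proof uses a cluster expansion of the joint density of the inner products.

\emph{Heavy tails}: The laws $\LL_\Pi$ and their moments come from work of Zakharevich \cite{Zak}, Ben Arous and Guionnet \cite{BG} and Jung \cite{Jung}. Male \cite{Male} described the joint limits of heavy Wigner matrices and matrices independent of them. In our setting both summands are functions of the same data. Guionnet and Piccolo \cite{GP} studied a different nonlinear model, the conjugate kernel with heavy-tailed weights. Matrix models for all freely infinitely divisible laws were constructed in \cite{BGe,CD}.

\emph{Methods}: Organizing moments by graphs, with a leading role for cactus graphs, is standard in traffic probability \cite{CDM,Male}. Integrating out vertices of degree two by harmonic analysis is used in \cite{GMMM,LY}. Lemma~\ref{lem:graph} adapts to integral operators the idea of Mingo and Speicher \cite{MS} of writing a graph sum as a composition of bounded operators. Lemma~\ref{lem:unc} is an uncertainty principle in the spirit of Donoho and Stark \cite{DS}.

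\section{Proof of the Main Result}\label{sec:proof}

\subsection{Outline of the Proof}

We prove Theorem~\ref{thm:general} first and deduce Theorem~\ref{thm:equiv} from it. By Lemma~\ref{lem:pert} in Appendix~\ref{app:pert}, it suffices to study expected ESDs. After truncating both the values and the eigenvalues of the kernel, we may assume that
\[
\|g\|_*:=\max\{\|g\|_2,\ \|g\|_\infty,\ \|g\|_\op\}
\]
is bounded. The moments of $\EE\varrho_A$ are then sums of integrals indexed by graphs, and each integral factors over the blocks of its graph.

Section~\ref{sec:unc} shows that every kernel is a sum of three pieces, each small in one of the three norms above. Section~\ref{sec:graph} uses this to discard all blocks except cycles and multiple edges. Section~\ref{sec:mom} identifies the remaining sum as a moment of a free convolution. The truncation is removed in Section~\ref{sec:trunc}.

\subsection{An Uncertainty Principle}\label{sec:unc}

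The proof of Theorem~\ref{thm:general} uses the divergence of $d$ only through the following estimate.

\begin{lemma}\label{lem:decay}
There are numbers $\eps=\eps_n\to0$ and Borel sets $\mathcal E=\mathcal E_n\subset[-1,1]$ such that $n\PP(\xi\in\mathcal E)\le\eps^2$, and $|P_k(s)|\le\eps$ whenever $s\notin\mathcal E$ and $D_k\ge\eps n$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:geg}.
\end{proof}

\begin{lemma}\label{lem:unc}
Suppose that $\|h\|_2=O(1)$.
\begin{enumerate}
\item[(a)] If $\|h\|_1=O(1)$, then $h$ is flat. This applies in particular if $\|h\|_0=O(1)$.
\item[(b)] If $\|h\|_\trn=O(1)$, then $\|h\|_q\to0$ for every $2<q<\infty$.
\item[(c)] One can always write $h=h_1+h_2+h_3$ with $\|h_1\|_2+\|h_2\|_\op+\|h_3\|_\infty\to0$.
\end{enumerate}
If $h$ is a bounded function, so are the pieces constructed in (a) and (c).
\end{lemma}
\begin{proof}
Call a degree $k$ \emph{low} if $D_k<\eps n$. The low degrees have total multiplicity less than $\eps n$.

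(a) The component of $h$ on the low degrees has $\|\cdot\|_2^2\le\eps\|h\|_1^2$. For any other degree, splitting the expectation according to $\mathcal E$ gives
\[
|t_k(h)|\le\eps\|h\|_1+\|h\|_2\big(n\PP(\xi\in\mathcal E)\big)^{1/2}\le\eps(\|h\|_1+\|h\|_2).
\]
The second assertion follows from $\|h\|_1\le\|h\|_2\|h\|_0^{1/2}$.

(b) In \eqref{eq:expand}, apply Cauchy--Schwarz to the low degrees and Lemma~\ref{lem:decay} to the others. This gives
\begin{equation}\label{eq:off}
\|h\one_{\mathcal E^c}\|_\infty\le\sqrt\eps\,\|h\|_2+\eps\|h\|_\trn .
\end{equation}
Hence $\|h\|_q^q\le\|h\one_{\mathcal E^c}\|_\infty^{q-2}\|h\|_2^2+\eps^2\|h\|_\trn^q\to0$.

(c) Let $u$ be the component of $h$ on the degrees with $|t_k(h)|>\sqrt\eps$. It is a polynomial, and $\|u\|_\trn\le\|h\|_2^2/\sqrt\eps$. Take $h_1=u\one_{\mathcal E}$, $h_2=h-u$ and $h_3=u\one_{\mathcal E^c}$. Then $\|h_1\|_2\le\eps\|u\|_\trn=O(\sqrt\eps)$ and $\|h_2\|_\op\le\sqrt\eps$. Applying \eqref{eq:off} to $u$ gives $\|h_3\|_\infty=O(\sqrt\eps)$.
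\end{proof}

\subsection{Graph Integrals}\label{sec:graph}

Let $\Gamma=(V,E)$ be a connected loopless multigraph with a bounded kernel $g_e$ on each edge. Define
\[
Z(\Gamma)=\frac1n\int\prod_{e=uv\in E}g_e(x_u\T x_v)\prod_{v\in V}\sigma_n(dx_v).
\]
By rotation invariance, $Z(\Gamma)$ is also the integral over all variables but one, without the factor $1/n$, for any value of the remaining variable. Fixing the variable at a cut vertex shows that $Z(\Gamma)$ is the product of the values of $Z$ on the blocks of $\Gamma$. Here a block is a maximal connected subgraph with no cut vertex of its own. Two kinds of block are explicit:
\begin{equation}\label{eq:blocks}
Z=n\EE\prod_eg_e(\xi)\quad\text{if }|V|=2,\qquad\qquad Z=\sum_k\frac{N_k}n\prod_et_k(g_e)\quad\text{for a cycle.}
\end{equation}

\begin{lemma}\label{lem:graph}
Let $\Gamma$ be simple and $2$-connected, with $|V|\ge3$. For every edge $e$,
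\begin{equation}\label{eq:g1}
|Z(\Gamma)|\le\min\{\|g_e\|_2,\|g_e\|_\op\}\prod_{e'\ne e}\|g_{e'}\|_* .
\end{equation}
If $|E|\ge2|V|-1$, there is an edge $e$, depending only on $\Gamma$, for which also
\begin{equation}\label{eq:g2}
|Z(\Gamma)|\le\|g_e\|_\infty\prod_{e'\ne e}\|g_{e'}\|_* .
\end{equation}
\end{lemma}
\begin{proof}
By the $st$-numbering theorem \cite{LEC}, the vertices of a $2$-connected graph can be listed as $v_1,\dots,v_q$, with $v_1$ prescribed, so that each $v_i$ with $1<i<q$ has both an earlier and a later neighbor. Order the edges by their earlier endpoint, breaking ties arbitrarily. The first edge contains $v_1$, and the last edge is $v_{q-1}v_q$.

Say that an edge \emph{opens} an endpoint if it is the first edge at that vertex, and \emph{closes} it if it is the last. All degrees are at least two, so no edge opens and closes the same vertex. Consider an edge $v_iv_j$ with $i<j$. Unless it is the first edge, it does not open $v_i$. Indeed, if $i=1$ the first edge contains $v_i$, and if $i>1$ then $v_i$ has an earlier neighbor. Unless it is the last edge, it does not close $v_j$. Indeed, if $j=q$ the last edge contains $v_j$, and if $j<q$ then $v_j$ has a later neighbor. Thus only the first edge opens two vertices, and only the last edge closes two.

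Now multiply in the kernels one at a time, and integrate out each variable when its vertex is closed. At each stage we have a function $F$ of the variables that have been opened but not closed. We track its $L^2$ norm with respect to the product of the measures $\sigma_n$. After the first edge $e$, this norm is $\sqrt n\|g_e\|_2$. An intermediate edge $e=uv$ acts in one of four ways.
\begin{enumerate}
\item It opens and closes nothing. Then $F$ is multiplied by $g_e(x_u\T x_v)$, and the norm is multiplied by at most $\|g_e\|_\infty$.
\item It opens $v$ and closes nothing. Since $\int g_e(x_u\T x_v)^2\sigma_n(dx_v)=\|g_e\|_2^2$ for all $x_u$, the factor is $\|g_e\|_2$.
\item It closes $u$ and opens nothing. By Cauchy--Schwarz in $x_u$, the factor is at most $\|g_e\|_2$.
\item It closes $u$ and opens $v$. Then the integral operator of $g_e$ is applied in one variable, and the factor is at most $\|g_e\|_\op$.
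\end{enumerate}
For the last edge $e$, Cauchy--Schwarz gives a factor $\sqrt n\|g_e\|_2$. The two factors $\sqrt n$ cancel the $1/n$ in the definition of $Z$.

Given $e$, let $v_1$ be one of its endpoints. Placing $e$ first gives the bound with $\|g_e\|_2$. Suppose instead that $e$ is placed last among the edges at $v_1$. Then it closes $v_1$, and it opens its other endpoint because $\Gamma$ is simple. This gives the bound with $\|g_e\|_\op$ and proves \eqref{eq:g1}.

Exactly $|V|-1$ edges open a vertex, and exactly $|V|-1$ edges close one. If $|E|\ge2|V|-1$, some edge does neither, which proves \eqref{eq:g2}.
\end{proof}

\begin{proposition}\label{prop:vanish}
Let $\Gamma$ be a fixed $2$-connected loopless multigraph with $|V|\ge3$. Suppose that all degrees are even and that $\Gamma$ is not a cycle. If $\|g_e\|_*=O(1)$ for every $e$, then $Z(\Gamma)\to0$.
\end{proposition}
\begin{proof}
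We argue by induction on $|V|$, distinguishing three cases.

\emph{Case 1: $\Gamma$ has parallel edges.} This includes the base case $|V|=3$. Replace each class of parallel edges by one edge carrying the product $h$ of their kernels. If the class has at least two edges, then $\|h\|_1=O(1)$ by Cauchy--Schwarz. Hence $\|h\|_*=O(1)$, and $h$ is flat by Lemma~\ref{lem:unc}(a). The new graph is simple and $2$-connected. Split one such kernel $h$ into its two pieces and apply \eqref{eq:g1} to each.

\emph{Case 2: $\Gamma$ is simple and has a vertex of degree two.} Here $|V|\ge4$. Integrating out this vertex replaces its two kernels $g,g'$ by a single kernel $h$ with $t_k(h)=t_k(g)t_k(g')$. We have
\[
\|h\|_\infty\le\|g\|_2\|g'\|_2,\qquad\|h\|_2\le\|g\|_\op\|g'\|_2,\qquad\|h\|_\op\le\|g\|_\op\|g'\|_\op .
\]
The new multigraph is loopless and $2$-connected. The remaining degrees are unchanged, so it is not a cycle, and the induction hypothesis applies.

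\emph{Case 3: $\Gamma$ is simple with all degrees at least four.} Then $|E|\ge2|V|$. Take the edge $e$ in \eqref{eq:g2} and split $g_e$ by Lemma~\ref{lem:unc}(c). The first two pieces are controlled by \eqref{eq:g1} and the third by \eqref{eq:g2}.
\end{proof}

\subsection{Moments: the Leading Terms}\label{sec:mom}

A \emph{walk} of length $m$ is a sequence $i_0,i_1,\dots,i_m=i_0$ with consecutive terms distinct, considered up to relabeling. Its multigraph $\Gamma=(V,E)$ has one edge for each step. Expanding the trace gives
\begin{equation}\label{eq:trace}
\frac1n\EE\tr A^m=\sum_{\text{walks}}\frac{n(n-1)\cdots(n-|V|+1)}{n^{|V|}}\,Z(\Gamma),\qquad g_e\equiv g .
\end{equation}
The edges of $\Gamma$ can be partitioned into cycles, and each cycle lies in one block. So all degrees within a block are even.

A \emph{marked walk} is a walk in which each block is declared to be either a \emph{bundle} or a \emph{ring}. A bundle consists of $j$ parallel edges, with $j$ even. A ring is a cycle of length $j\ge2$. Thus a double edge can be marked in two ways, and a walk with a block of any other shape cannot be marked. Give weight $a_j$ to a bundle with $j$ edges and weight $c_j$ to a ring with $j$ edges, and multiply the weights over the blocks. Let $M_m(a,c)$ be the total weight of the marked walks of length $m$, with $M_0=1$.

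If $a_j$ and $c_j$ grow at most exponentially, then $|M_m(a,c)|\le(Cm)^m$, since there are at most $m^m$ walks. By Carleman's criterion, a law with these moments is determined by them.

\begin{lemma}\label{lem:cum}
For $j\ge2$, the $j$th free cumulant of the sequence $M_m(a,c)$ equals that of $M_m(a,0)$ plus $c_j$. Both first cumulants vanish.
\end{lemma}
\begin{proof}
We work with the formal series $G(z)=\sum_mM_m(a,c)z^{-m-1}$, $G_0(z)=\sum_mM_m(a,0)z^{-m-1}$ and $R_c(w)=\sum_{j\ge2}c_jw^{j-1}$.

The \emph{core} of a marked walk consists of $i_0$ and all bundles connected to it through bundles. The steps in the core form a marked walk without rings, of some length $q\ge0$. The walk can leave the core only along a ring, say of length $j$. The blocks are arranged in a tree and each edge is used once. The walk must therefore go once around this ring and return to the vertex where it left. At each of the other $j-1$ vertices of the ring it performs an arbitrary marked walk, possibly empty, on vertices that are visited at no other time. With a factor $z^{-1}$ per step, such an excursion has generating function
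\[
\sum_jc_jz^{-j}(zG)^{j-1}=R_c(G)/z .
\]
Conversely, inserting a finite sequence of excursions at each of the $q+1$ times of a ring-free marked walk produces every marked walk exactly once. Therefore
\[
G(z)=\sum_qM_q(a,0)\,z^{-q-1}\big(1-R_c(G(z))/z\big)^{-q-1}=G_0\big(z-R_c(G(z))\big).
\]
The compositional inverses thus satisfy $G^{-1}(w)=G_0^{-1}(w)+R_c(w)$, which is the claim.
\end{proof}

\begin{proposition}\label{prop:mom}
Let $g=p+h$, where $\|p\|_*$, $\|p\|_\trn$ and $\|h\|_*$ are bounded and $h$ is flat. Suppose that $\|h\|_j^j\to a_j$ for even $j\geq2$, and that $\sum_k\frac{N_k}nt_k(p)^j\to c_j$ for $j\ge2$. Then $\frac1n\EE\tr A^m\to M_m(a,c)$ for every $m$.
\end{proposition}
\begin{proof}
The value of every block is bounded. By Proposition~\ref{prop:vanish}, only walks whose blocks are all of the two kinds in \eqref{eq:blocks} contribute to the limit of \eqref{eq:trace}. We compute the limits of these blocks.

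A block of $j\ge4$ parallel edges has value $\|g\|_j^j$. This tends to $a_j$, because $\|p\|_j\to0$ by Lemma~\ref{lem:unc}(b).

For $j\ge3$, \eqref{eq:flat} and $\|h\|_*=O(1)$ give $\sum_k\frac{N_k}n|t_k(h)|^j\to0$. By H\"older's inequality, the value of a cycle of length $j$ tends to $c_j$.

A double edge has value $\|p+h\|_2^2$. For every $\delta>0$, \eqref{eq:flat} and Cauchy--Schwarz give
\[
\Big|\sum_k\frac{N_k}nt_k(p)t_k(h)\Big|\le\delta\|p\|_\trn+o(1).
\]
The value therefore tends to $a_2+c_2$, which is the sum over the two markings.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:trunc}

Fix $K>1$ such that $\pm K$ and $\pm1/K$ are not atoms of $\Theta$ or $\Pi$. Let $\Theta^K$ be the restriction of $\Theta$ to $\{1/K<|t|\le K\}$, and let $\Pi^K$ be the restriction of $\Pi$ to $[0,K]$. Put $b^K=\int t\,\Theta^K(dt)$.

Write $p=p_-+p^K+p_+$ for the components of $p$ on the degrees where $|t_k(p)|$ lies in $[0,1/K]$, $(1/K,K]$ and $(K,\infty)$, respectively. Then $\|p^K\|_2=O(1)$ and $\|p^K\|_\trn\le K\|p^K\|_2^2$, so $\|p^K\|_*=O(1)$.

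Let $r^K=r\one(|r|\le K)$. By Lemma~\ref{lem:unc}(a), $r^K-\bar r$ is flat, and hence so is $r^K$. Let $u$ be the component of $r^K$ on the degrees with $|t_k(r^K)|>1$. By \eqref{eq:flat},
\[
\|u\|_\infty\le\|u\|_\trn\le\|u\|_2^2\to0 .
\]
Thus $h=r^K-u$ is flat and $\|h\|_*=O(1)$. Proposition~\ref{prop:mom} applies to $p^K+h$ with
\begin{equation}\label{eq:ac}
a_j=\int y^{j-2}(1+y^2)\,\Pi^K(dy),\qquad c_j=\int t^{j-2}(1+t^2)\,\Theta^K(dt).
\end{equation}
By \eqref{eq:R}, the free cumulants of $\FF_{\Theta^K}$ are $b^K,c_2,c_3,\dots$. By Lemma~\ref{lem:wigner} in Appendix~\ref{app:laws}, the moments of $\LL_{\Pi^K}$ are $M_m(a,0)$. Lemma~\ref{lem:cum} and the method of moments now show that the expected ESD of $A^K:=A[p^K+h]+b^KI$ converges to $\FF_{\Theta^K}\boxplus\LL_{\Pi^K}$.

It remains to control the difference
\[
A+b_nI-A^K=A[p_-+u]+A[r-r^K]+\big(A[p_+]+p_+(1)I\big)+\big(b_n-b^K-p_+(1)\big)I .
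\]
For the first three terms we have
\begin{gather*}
\|p_-\|_2^2\le2\Theta_p(|t|\le1/K),\qquad \|r-r^K\|_0\le2\Pi_r(y>K),\\
\rank\big(A[p_+]+p_+(1)I\big)\le2n\,\Theta_p(|t|>K),
\end{gather*}
where the last bound comes from the addition theorem \eqref{eq:add}. For the fourth term, the identity $p_+(1)=\int_{|t|>K}(t+t^{-1})\,\Theta_p(dt)$ gives $|b_n-b^K-p_+(1)|\le\Theta(\R)/K+o(1)$. By Lemma~\ref{lem:pert},
\[
\limsup_n\,\dist\big(\EE\varrho_{A+b_nI},\,\FF_{\Theta^K}\boxplus\LL_{\Pi^K}\big)\le\sqrt{2\Theta(|t|\le1/K)}+2\Pi(y>K)+2\Theta(|t|>K)+\frac{\Theta(\R)}K .
\]
The right side vanishes as $K\to\infty$, because $\Theta(\{0\})=0$. Moreover $\FF_{\Theta^K}\boxplus\LL_{\Pi^K}\to\FF_\Theta\boxplus\LL_\Pi$ by the continuity statements in Appendix~\ref{app:laws}. This proves convergence of the expected ESD, and Lemma~\ref{lem:pert} makes it almost sure. \qed

\subsection{Proofs of Theorem~\ref{thm:equiv} and the Corollaries}

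\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
It suffices to show that every subsequence has a further subsequence along which $\EE\varrho_A$ and $\EE\varrho_B$ have a common limit. Since $\|p\|_2\le\|\bar g\|_2=O(1)$, the measures $\Pi_r$ are tight. We may therefore assume that $\Pi_r\to\Pi$, that $N_\ell/n\to\phi\in[0,\infty)$, and that $\mu_\ell$ converges.

The kernel $\bar g-p$ is flat, since $\|\bar g-p\|_\op\le\|\bar g\|_2\sqrt{n/N_{\ell+1}}$. The difference $\bar r-(\bar g-p)$ has bounded $\|\cdot\|_2$, and it vanishes unless $|g|>1$ or $|r|>1$. By Lemma~\ref{lem:unc}(a), $\bar r$ is flat.

The degrees $k<\ell$ contribute at most $D_{\ell-1}/n\to0$ to the mass of $\Theta_p$, and at most $\sqrt{D_{\ell-1}/n}\,\|\bar g\|_2\to0$ to $|b_n|$. If $\phi>0$, then $t_\ell(\bar g)$ has a limit $t$, and
\[
\Theta_p\to\phi\psi(t)\delta_t,\qquad b_n\to\phi t\psi(t).
\]
If $\phi=0$, the degree $\ell$ is negligible as well, and these formulas hold with $t=0$. By Theorem~\ref{thm:general} and \eqref{eq:R}, $\EE\varrho_A\to\rho\boxplus\LL_\Pi$, where $\rho$ has $R$-transform $\phi t^2w/(1-tw)$.

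The first term of \eqref{eq:B} has limiting ESD $\rho$. For $\phi>0$ this is the MP theorem. For $\phi=0$ the term is a matrix of rank $o(n)$ plus $o(1)I$. By \eqref{eq:flat}, $n(\EE\bar r(\xi))^2=t_0(\bar r)^2/n\to0$, so Lemma~\ref{lem:wigner} gives $\varrho_H\to\LL_\Pi$. The two terms are independent, and the first is orthogonally invariant. Fact (F4) of Appendix~\ref{app:laws} yields $\EE\varrho_B\to\rho\boxplus\LL_\Pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lind}]
We have $\|p\|_\trn\le\sqrt{D_\ell/n}\,\|\bar g\|_2=O(1)$, so $\|p\|_4\to0$ by Lemma~\ref{lem:unc}(b). Thus (a) holds for $g$ if and only if it holds for $r$. This in turn says that every limit $\Pi$ in the preceding proof is concentrated at $0$. In that case $\LL_\Pi$ is a semicircle law of variance $\Pi(\{0\})$, which gives (b) and hence (c). If (a) fails, some $\LL_\Pi$ has unbounded support by Lemma~\ref{lem:wigner}. Then so does $\rho\boxplus\LL_\Pi$, by (F3), and (c) fails.

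Under (a) we also have $\|\bar g-p\|_4\to0$ and $\|g-\bar g\|_0\to0$. Since $0\le y^2-\psi(y)\le y^4$, it follows that $\Pi(\{0\})=\lim\|\bar g-p\|_2^2$. This is the stated variance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jump}]
For $0<\delta<1$, the kernel $g\one(\delta<|g|\le1)$ is flat by Lemma~\ref{lem:unc}(a). Its difference from $\bar g$ has $\|\cdot\|_2^2\le2\Pi_g([0,\delta])$. Letting $\delta\to0$ slowly shows that $\bar g$ is flat. Now apply Theorem~\ref{thm:general} with $p=0$.
\end{proof}

\section{Proof of the Converse}\label{sec:converse}

A \emph{splitting} is a decomposition $g=p+r$ with $p$ a polynomial. Its \emph{size} is $\Theta_p(\R)+\Pi_r(\R)$, and it is \emph{tight} if both $\Theta_p$ and $\Pi_r$ are tight. To produce a tight splitting, we must rule out cancellation between very large eigenvalues of $p$ and very large values of $r$. We do this first for splittings of small size, and then reduce to that case by rescaling.

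\begin{lemma}\label{lem:normal}
If $g$ has a tight splitting, then Assumption~\ref{as:split} holds along a subsequence.
\end{lemma}
\begin{proof}
Let $h=p+\bar r$. Then $\Theta_h$ is tight, so we may assume that $\Theta_h\to\Theta+a\delta_0$ with $\Theta(\{0\})=0$. Let $p'$ be the component of $h$ on the finitely many degrees with $|t_k(h)|>\tau_n$. If $\tau_n\to0$ slowly enough, then $\Theta_{p'}\to\Theta$. The kernel $u=h-p'$ satisfies $\|u\|_2=O(1)$ and $\|u\|_\op\le\tau_n$.

Put $r'=g-p'=r-\bar r+u$. Then $\Pi_{r'}$ is tight, so it converges along a further subsequence. The kernel $\overline{r'}-u$ has bounded $\|\cdot\|_2$, and it vanishes unless $|r|>1$ or $|r'|>1$. By Lemma~\ref{lem:unc}(a), $\overline{r'}$ is flat.
\end{proof}

\begin{lemma}\label{lem:small}
Let $c_0=10^{-3}$. If $\EE\varrho_A$ is tight, then every splitting of size at most $c_0$ is tight.
\end{lemma}
\begin{proof}
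Let $\mathcal N_K(X)$ be the number of singular values of $X$ exceeding $K$. Call a sequence of random matrices \emph{tight} if $\lim_{K\to\infty}\limsup_n\frac1n\EE\mathcal N_K(X)=0$. This property passes to sums, since $\mathcal N_{2K}(X+Y)\le\mathcal N_K(X)+\mathcal N_K(Y)$. It also passes to submatrices, even randomly chosen ones.

Let $m=\lfloor n/2\rfloor$. Write $A'[h]$ for the block of $A[h]$ with rows in $\mathcal I=\{1,\dots,m\}$ and columns in $\mathcal I'=\{m+1,\dots,2m\}$. By hypothesis $A'[g]$ is tight. If $\|h\|_2=O(1)$, then $A'[h]$ is tight by Chebyshev's inequality. The same holds if $h$ is a polynomial with $\Theta_h$ tight. Indeed, for $K\ge1$ its component with $|t_k|\le K$ has bounded $\|\cdot\|_2$, and the rest contributes rank at most $2n\Theta_h(|t|>K)$.

\emph{Step 1: $\Theta_p$ is tight.} Suppose not. Along a subsequence, $\Theta_p$ converges on $[-\infty,\infty]$ to a measure with mass $\theta\in(0,c_0]$ on $\{\pm\infty\}$. Let $p_+$ be the component of $p$ on the degrees with $|t_k(p)|>K_n$. If $K_n\to\infty$ slowly enough, then $\Theta_{p-p_+}$ is tight, and these degrees have total multiplicity $N=(\theta+o(1))n$. In particular $N\le3c_0m$ for large $n$.

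Let $U$ be the set of indices $i$ such that $|r(x_i\T x_j)|\le1$ for all $j\ne i$. Then $\PP(i\notin U)\le n\PP(|r(\xi)|>1)\le2c_0$. Let $X$ be the submatrix of $A'[p_+]$ with rows and columns in $U$. It is also a submatrix of $A'[g]-A'[p-p_+]-A'[\bar r]$, so it is tight.

On the other hand, let $s_i\in\R^N$ list the values at $x_i$ of the orthonormal harmonics of the degrees present in $p_+$. Let $S$ and $S'$ have columns $s_i$, for $i\in\mathcal I\cap U$ and $i\in\mathcal I'\cap U$ respectively. By \eqref{eq:add}, $X=\frac1nS\T\Lambda S'$, where $\Lambda$ is diagonal with entries of modulus greater than $K_n$. The $s_i$ are independent, with $\EE s_is_i\T=I$ and $\|s_i\|^2=N$. Hence $\EE\|\frac1m\sum_{i\in\mathcal I}s_is_i\T-I\|_{\mathsf F}^2\le N^2/m$. Passing to the trace norm and removing the indices outside $U$, we get
\[
\EE\tr\Big|\frac1mSS\T-I\Big|\le N\sqrt{N/m}+2c_0N\le N/8 .
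\]
Let $\beta$ be the number of eigenvalues of $\frac1mSS\T$ below $1/2$, and define $\beta'$ in the same way from $S'$. Then $\EE\beta,\EE\beta'\le N/4$.

The map $S'$ multiplies lengths by at least $\sqrt{m/2}$ on a subspace of dimension $N-\beta'$. The map $S\T$ does so on a subspace of $\R^N$ of codimension $\beta$. Thus $X$ has at least $N-\beta-\beta'$ singular values of size at least $K_nm/(2n)$. Since $\EE(N-\beta-\beta')\geq N/2$ and $K_n\to\infty$, the matrix $X$ is not tight. This is a contradiction.

\emph{Step 2: $\Pi_r$ is tight.} By Step 1, $A'[r-\bar r]=A'[g]-A'[p]-A'[\bar r]$ is tight. If an entry is the only nonzero one in its row and column, its modulus is a singular value. Given $x_i$ and $x_j$, the probability that row $i$ or column $j$ has a nonzero entry outside position $(i,j)$ is at most $2m\PP(|r(\xi)|>1)\le2c_0$. So for $K\geq1$,
\[
\EE\mathcal N_K\big(A'[r-\bar r]\big)\ge(1-2c_0)\,m^2\,\PP(|r(\xi)|>K).
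\]
It follows that $\Pi_r$ is tight.
\end{proof}

\begin{proposition}\label{prop:split}
If $\EE\varrho_A$ is tight, then $g$ has a tight splitting.
\end{proposition}
\begin{proof}
For $\lambda>0$, let $\Phi_n(\lambda)$ be the infimum of the sizes of all splittings of $\lambda g$. For $c\ge1$ we have $\psi(y)\le\psi(cy)\le c^2\psi(y)$, and so $\Phi_n(\lambda)\le\Phi_n(c\lambda)\le c^2\Phi_n(\lambda)$. Thus $\Phi_n$ is continuous. For fixed $n$, we also have $\Phi_n(\lambda)\le n\EE\psi(\lambda g(\xi))\to0$ as $\lambda\to0$.

We claim that there is a fixed $\lambda>0$ with $\Phi_n(\lambda)<c_0/2$ for all large $n$. Otherwise the intermediate value theorem gives a subsequence and numbers $\lambda_n\to0$ with
\begin{equation}\label{eq:level}
\Phi_n(\lambda_n)=c_0/2 .
\end{equation}
By tightness, $\EE\varrho_{\lambda_nA}\to\delta_0$. By Lemmas~\ref{lem:small} and~\ref{lem:normal}, the kernels $\lambda_ng$ satisfy Assumption~\ref{as:split} along a further subsequence, with some limits $\Theta$ and $\Pi$. Theorem~\ref{thm:general} then forces $\FF_\Theta\boxplus\LL_\Pi$ to be a point mass. By (F3) both factors are point masses. Hence $\Theta=0$ by (F2), and $\Pi=0$ by Lemma~\ref{lem:wigner}. The splitting in Assumption~\ref{as:split} therefore has size tending to zero, contradicting \eqref{eq:level}.

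For the fixed $\lambda$ just found, Lemma~\ref{lem:small} gives a tight splitting of $\lambda g$. Dividing it by $\lambda$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(a) Proposition~\ref{prop:split} and Lemma~\ref{lem:normal} give Assumption~\ref{as:split} along a subsequence. By Theorem~\ref{thm:general}, $\EE\varrho_{A+b_nI}$ converges. Since $\EE\varrho_A$ is tight, $b_n$ is bounded, and we pass to a subsequence on which it converges.

(b) We may assume \eqref{eq:scaling}. The degrees below $\ell$ contribute $o(1)$ to the mass of $\Theta_p$. Also $\sup_{k>\ell}\psi(t_k(p))\le\Theta_p(\R)\,n/N_{\ell+1}\to0$. Since $\Theta(\{0\})=0$, only the degree $\ell$ contributes to $\Theta$, which is therefore zero or a single atom.

(c) Suppose that $\EE\varrho_A$ is tight. Take a tight splitting, and let $p_0$ be the component of $p$ on the degrees below $\ell$. Since $N_k/n$ is bounded below for $k\ge\ell$, tightness of $\Theta_p$ gives $\sup_{k\ge\ell}|t_k(p)|=O(1)$. Hence $\|p-p_0\|_2=O(1)$, and $g_0=g-p_0$ satisfies Assumption~\ref{as:row}.

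Now consider any decomposition $g=p_0+g_0$ with $\deg p_0<\ell$ and $g_0$ satisfying Assumption~\ref{as:row}. The matrix $A[g]$ differs from $A[g_0]-p_0(1)I$ by a matrix of rank $o(n)$, and $\EE\varrho_{A[g_0]}$ is tight by the proof of Theorem~\ref{thm:equiv}. So $\EE\varrho_A$ is tight if and only if $p_0(1)=O(1)$. This proves both directions.

(d) Let $\FF$ be a translate of $\FF_\Theta$. By Lemma~\ref{lem:wigner}(b), an atom of $\Theta$ at zero can be moved into $\Pi$, so we assume $\Theta(\{0\})=0$.

For fixed $d$, $N_k/D_{k-1}\to0$ as $k\to\infty$. We can thus let $d\to\infty$ so slowly that $\max\{N_k/n:D_{k-1}\le dn\}\to0$. If $\Theta$ has finite support, assign to its atoms $t$ disjoint finite sets of degrees with $\sum N_k/n\to\Theta(\{t\})/\psi(t)$. Put $t_k(p)=t$ on these sets and $t_k(p)=0$ elsewhere. Then $\Theta_p\to\Theta$. A diagonal argument handles general $\Theta$.

The law of $\xi$ has no atoms, so Lemma~\ref{lem:wigner} provides kernels $r_0$ with $\Pi_{r_0}\to\Pi$. Let $r(s)=r_0(s)\sign(\sin\omega s)$. For fixed $n$, each $t_k(\bar r)$ tends to zero as $\omega\to\infty$, and $|t_k(\bar r)|\le\|\bar r_0\|_2\sqrt{n/N_k}$. We can therefore choose $\omega=\omega_n$ with $\|\bar r\|_\op\le1/n$. Theorem~\ref{thm:general} now applies to $p+r$. Finally, adding a constant $c$ to the kernel changes $A$ by $-cI$ plus a matrix of rank one, so any translation can be arranged.
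\end{proof}

\section{The Isotropic Gaussian Model}\label{sec:gauss}

Let $y_1,\dots,y_n$ be independent $\mathcal N(0,I_d/d)$ vectors, let $g:\R\to\R$ be Borel, and put $J_{ij}=g(y_i\T y_j)\one(i\ne j)$. For a rough kernel, the entries of $J$ need not be close to those of $A$ under the natural coupling. We compare moments instead, using the fact that Section~\ref{sec:graph} allows a different kernel on each edge.

\begin{theorem}\label{thm:gauss}
Let $n/d^\ell\to\kappa\in(0,\infty)$ for a fixed integer $\ell\ge1$, and let $g$ satisfy Assumption~\ref{as:row}. Then Theorem~\ref{thm:equiv} holds with $J$ in place of $A$.
\end{theorem}
\begin{proof}
It suffices to show that $\dist(\EE\varrho_J,\EE\varrho_A)\to0$. Write $y_i=\nu_ix_i$, where the radii $\nu_i$ are independent of the directions $x_i$. With probability tending to one, $\max_i|\nu_i-1|\le d^{-1/3}$, and we condition on radii with this property. Then $J_{ij}=g(\lambda x_i\T x_j)$, where $\lambda=\nu_i\nu_j$ satisfies $|\lambda-1|\le3d^{-1/3}$. The matrix $A$ corresponds to $\lambda\equiv1$. All estimates below are uniform in such $\lambda$, and each reduction is applied to both matrices.

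Let $Q=\{s:|s|\le d^{-1/2}\log d\}$. The density of $\xi$ is proportional to $(1-s^2)^{(d-3)/2}$. Hence $n\PP(\lambda\xi\notin Q)\to0$, and the densities of $\lambda\xi$ and $\xi$ have ratio $1+o(1)$ uniformly on $Q$. By Lemma~\ref{lem:pert}, replacing $g$ by $g\one(|g|\le K)\one_Q$ changes the expected ESD by at most $2n\PP(|g(\xi)|>K)+o(1)$. We may thus assume that $g$ is supported in $Q$ and that $\|g\|_2$ and $\|g\|_\infty$ are bounded.

Let $p_0$ be the component of $g$ on the degrees below $\ell$. For fixed $k$, the polynomial $q_k(x)=\sqrt{N_k}P_k(x/\sqrt d)$ has bounded coefficients \cite[Lemma 4.1]{CS}. It follows that $|p_0|=O(d^{-1/2})$ on $[-2,2]$. The full matrix $(p_0(y_i\T y_j))_{i,j}$ therefore has diagonal $O(d^{-1/2})$, and its rank is $O(d^{\ell-1})$. So we may replace $g$ by $g-p_0$, and then by $h=(g-p_0)\one_Q$.

Write $\mu_k(h)=\sqrt{N_k/n}\,t_k(h)=\sqrt n\,\EE[h(\xi)q_k(\sqrt d\,\xi)]$ and $h^\lambda(s)=h(\lambda s)$. Since $\|p_0\one_{Q^c}\|_2\to0$, we have $\mu_k(h)\to0$ for $k<\ell$. The density comparison and Cauchy--Schwarz give
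\[
\|h^\lambda\|_j=\|h\|_j+o(1)\quad(j\ge2),\qquad \mu_k(h^\lambda)=\mu_k(h)+o(1)\quad(k\le\ell).
\]
Hence the component of $h^\lambda$ on the degrees below $\ell$ is $o(1)$ in both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We remove it on every edge, using the Frobenius bound in Lemma~\ref{lem:pert}. The remaining kernels $\tilde h^\lambda$ satisfy
\[
\|\tilde h^\lambda\|_*=O(1),\qquad\|\tilde h^\lambda\|_j=\|h\|_j+o(1),\qquad t_\ell(\tilde h^\lambda)=t_\ell(h)+o(1),\qquad\sup_{k\ne\ell}|t_k(\tilde h^\lambda)|=O(d^{-1/2}).
\]

Expand the moments as in \eqref{eq:trace}, now averaging $Z(\Gamma)$ over the injective labelings of the vertices. Parallel edges have the same $\lambda$. By \eqref{eq:blocks}, a block of $j$ parallel edges has value $\|h\|_j^j+o(1)$, and a cycle of length $j\ge3$ has value $\frac{N_\ell}nt_\ell(h)^j+o(1)$. All other blocks are $o(1)$ by Proposition~\ref{prop:vanish}. That bound is uniform in the labeling, since the proposition holds for arbitrary sequences of kernels. The $m$th moments of the two models thus differ by $o(1)$, and they are at most $(Cm)^m+o(1)$ in modulus. The method of moments along subsequences completes the proof.
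\end{proof}

\section{Summary and Discussions}\label{sec:summary}

Once $n$ and $d$ both diverge, the global spectrum of a spherical kernel matrix is governed by the eigenvalues of one part of the kernel and the values of the other. The first part contributes a freely infinitely divisible law, the second contributes the law of a Wigner matrix, and the two combine by free convolution. The law of Lu and Yau is the case in which each of the measures $\Theta$ and $\Pi$ is a single atom, with the atom of $\Pi$ at zero.

We do not obtain convergence rates or information about individual eigenvalues. We also do not know whether the limit law determines the pair $(\Theta,\Pi)$, which is why Theorem~\ref{thm:converse}(a) is stated along subsequences. Finally, the proof relies on rotation invariance. It would be interesting to find conditions under which Theorem~\ref{thm:equiv} holds for data with general i.i.d.\ coordinates.

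\appendix

\section{Gegenbauer Polynomials and Spherical Harmonics}\label{app:geg}

The following facts are standard \cite{DX}. If $(Y_{k,a})_{a\le N_k}$ are harmonics of degree $k$, orthonormal for the uniform probability measure, then
\begin{equation}\label{eq:add}
N_kP_k(x\T y)=\sum_aY_{k,a}(x)Y_{k,a}(y).
\end{equation}
The dimensions satisfy
\[
D_k=\binom{k+d-1}{d-1}+\binom{k+d-2}{d-1},\qquad\frac{N_{k+1}}{N_k}=\frac{2k+d}{2k+d-2}\cdot\frac{k+d-2}{k+1}.
\]
The polynomial $P_k(s)$ is proportional to the coefficient of $z^k$ in $(1-2sz+z^2)^{-\gamma}$, where $\gamma=(d-2)/2$. Laplace's formula states that $P_k(s)=\EE(s+\mathrm i\zeta\sqrt{1-s^2})^k$, where $\zeta$ is a coordinate of a uniform point on $\mathcal S^{d-2}$.

We first verify the two claims made after \eqref{eq:scaling}. The ratio $N_{k+1}/N_k$ decreases in $k$. Under \eqref{eq:scaling} it diverges at $k=\ell$, so $D_{\ell-1}=o(N_\ell)=o(n)$.

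Next suppose that $\log n=o(d)$, and let $j$ be the largest integer with $N_j\le n$. Since $N_k\ge2^k$ for $k\le d-3$, we have $j=o(d)$, and hence $N_{j+2}/N_{j+1}\to\infty$. Along a subsequence, $N_{j+1}/n$ either diverges or stays bounded. Then \eqref{eq:scaling} holds with $\ell=j$ or $\ell=j+1$, respectively.

\begin{lemma}\label{lem:point}
There is an absolute constant $C$ such that for all $d\ge4$, $k\ge1$ and $s\in[-1,1]$,
\[
P_k(s)^2\le s^2+\frac1{d-1},\qquad(1-s^2)P_k(s)^2\le\frac{Cd}{k(k+d)} .
\]
\end{lemma}
\begin{proof}
The base of the power in Laplace's formula has modulus at most one, and $\EE\zeta^2=1/(d-1)$. This gives the first bound.

For the second, put $s=\cos\theta$ and factor the generating function as $(1-ze^{\mathrm i\theta})^{-\gamma}(1-ze^{-\mathrm i\theta})^{-\gamma}$. We obtain
\[
P_k(\cos\theta)=\sum_{j=0}^k\pi_je^{\mathrm i(k-2j)\theta},\qquad\pi_j\propto\binom{j+\gamma-1}j\binom{k-j+\gamma-1}{k-j},\qquad\sum_j\pi_j=1 .
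\]
Here $\pi$ is the beta-binomial law with parameters $(k,\gamma,\gamma)$. Its variance is $v=k(k+d-2)/(4(d-1))$. Since $\gamma\ge1$, it is log-concave and hence unimodal. Extend it by zero to $\mathbb Z$, and let $\pi_*=\pi_{j_*}$ be its maximum. Summation by parts gives
\[
2|\sin\theta|\,|P_k(\cos\theta)|\le\sum_{j\in\mathbb Z}|\pi_j-\pi_{j-1}|=2\pi_* .
\]
Let $L=\lceil2/\pi_*\rceil$. By unimodality, $\pi_{j_*\pm L}\le1/L\le\pi_*/2$. Log-concavity then gives $\pi_{j_*\pm i}\le\pi_*2^{-\lfloor i/L\rfloor}$ for all $i\ge0$. Therefore $v\le\sum_j(j-j_*)^2\pi_j\le C\pi_*L^3\le C'\pi_*^{-2}$. Thus $\pi_*^2\le C'/v$, which proves the second bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Fix $\eps\in(0,1)$. Let $k_0$ be the least $k$ with $D_k\ge\eps n$, so that $k_0\ge1$ for large $n$. Let $\mathcal E=\{s:\sup_{k\ge k_0}|P_k(s)|>\eps\}$. It suffices to prove that $n\PP(\xi\in\mathcal E)\to0$, since we can then let $\eps\to0$ slowly.

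The variable $1-\xi^2$ has density proportional to $y^{(d-3)/2}(1-y)^{-1/2}$ on $(0,1)$. Substituting $y\mapsto vy$ in the integral shows that
\begin{equation}\label{eq:cap}
\PP(1-\xi^2\le v)\le v^{(d-1)/2}\qquad(v>0).
\end{equation}
By passing to subsequences, we may assume that $k_0$ is bounded or that $k_0\to\infty$.

If $k_0$ is bounded, then $n\le D_{k_0}/\eps$ is at most a fixed power of $d$. For large $d$, the first bound in Lemma~\ref{lem:point} gives $\mathcal E\subset\{s^2\ge\eps^2/2\}$. By \eqref{eq:cap}, this set has probability exponentially small in $d$.

If $k_0\to\infty$, the second bound gives $1-s^2\le Cd/(\eps^2k_0(k_0+d))$ on $\mathcal E$. Moreover,
\[
n\le\frac{D_{k_0}}\eps\le\frac2\eps\Big(\frac{e(k_0+d)}{d-1}\Big)^{d-1}.
\]
Combining these with \eqref{eq:cap}, we find
\[
n\PP(\xi\in\mathcal E)\le\frac2\eps\Big[\frac{C'}{\eps^2}\Big(\frac1{k_0}+\frac1d\Big)\Big]^{(d-1)/2}\to0 .\qedhere
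\]
\end{proof}

\section{Review of the Limiting Laws}\label{app:laws}

We use the following facts from free probability.
\begin{enumerate}
\item[(F1)] For any probability measures $\rho,\rho'$ on $\R$, the law $\rho\boxplus\rho'$ of a sum of free self-adjoint operators is well defined, and it is weakly continuous in $(\rho,\rho')$ \cite{BV}. The $R$-transforms add, and so do the free cumulants when all moments are finite.
\item[(F2)] Each freely infinitely divisible law equals $\delta_b\boxplus\FF_\Theta$ for a unique pair $(b,\Theta)$, and every pair occurs \cite{BV}. The map $\Theta\mapsto\FF_\Theta$ is weakly continuous \cite{BNT}.
\item[(F3)] If $\rho\boxplus\rho'$ is a point mass, so are both factors. If $\rho$ and $\rho\boxplus\rho'$ have compact support, so does $\rho'$. Both statements follow from the operator model. An operator that is free from itself is a scalar, and a difference of bounded operators is bounded.
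\item[(F4)] Let $X,Y$ be independent real symmetric random matrices, with the law of $X$ invariant under orthogonal conjugation. If their ESDs converge in probability to $\rho$ and $\rho'$, then $\EE\varrho_{X+Y}\to\rho\boxplus\rho'$. For uniformly bounded matrices this follows from \cite{CSn}. The general case follows by truncating the eigenvalues and using (F1) and Lemma~\ref{lem:pert}.
\end{enumerate}

The existence of $\LL_\Pi$ is known \cite{Zak,Jung}. We include a proof, in order to have the law in the form used above. For a random variable $Y$, define $\Pi_Y$ and $\bar Y$ as for $g(\xi)$.

\begin{lemma}\label{lem:wigner}
Let $\Pi$ be a finite measure on $[0,\infty)$. There are random variables $Y=Y_n$ with $\Pi_Y\to\Pi$ and $n(\EE\bar Y)^2\to0$. For any such sequence, let $H$ be symmetric with zero diagonal and independent copies of $Y$ above the diagonal. Then $\varrho_H$ converges almost surely to a symmetric law $\LL_\Pi$ that depends only on $\Pi$. Moreover:
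\begin{enumerate}
\item[(a)] If $K>1$ is not an atom of $\Pi$, the moments of $\LL_{\Pi^K}$ are $M_m(a,0)$, with $a$ as in \eqref{eq:ac}. As $K\to\infty$ through such values, $\LL_{\Pi^K}\to\LL_\Pi$.
\item[(b)] For $v\ge0$, $\LL_{\Pi+v\delta_0}=\FF_{v\delta_0}\boxplus\LL_\Pi$. In particular, $\LL_{v\delta_0}$ is the semicircle law of variance $v$.
\item[(c)] If $\Pi((0,\infty))>0$, then $\LL_\Pi$ has unbounded support.
\end{enumerate}
\end{lemma}
\begin{proof}
To construct $Y$, push $\Pi$ forward under $y\mapsto\max\{y,n^{-1/4}\}$ and divide the result by $n\psi(y)$. This measure has mass $o(1)$. Put the remaining mass at zero and attach a random sign.

For general $Y$, let $Y^K=Y\one(|Y|\le K)$. Since $\EE Y^K-\EE\bar Y=O(1/n)$, we have $n(\EE Y^K)^2\to0$. Centering $Y^K$ therefore affects neither the limiting ESD nor the limits $a_j$ of $n\EE(Y^K)^j$ for even $j$. Consider a walk with $q$ vertices that uses $q'$ distinct pairs. After centering, it contributes zero to the normalized trace if some pair is used only once, and $O(n^{q-1-q'})$ otherwise. Only walks on trees survive, so the moments converge to $M_m(a,0)$. These determine a symmetric law $\LL_{\Pi^K}$.

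By Lemma~\ref{lem:pert}, truncation changes the expected ESD by at most $2\Pi(y>K)+o(1)$. So the laws $\LL_{\Pi^K}$ are Cauchy for $\dist$, and their limit is the limit of $\EE\varrho_H$. The metric $\dist$ is complete because it dominates the square of the L\'evy metric. This proves the convergence and (a).

The sum $M_m(a,c)$ depends on $a_2$ and $c_2$ only through $a_2+c_2$. Lemma~\ref{lem:cum} thus gives (b) for $\Pi^K$, and we let $K\to\infty$.

For (c), choose $K$ with $\Pi((0,K])>0$. Then there is a $\theta>0$ with $a_{2j}\ge\theta^j$ for all $j\geq1$. Walks of length $2m$ on stars centered at $i_0$ correspond to partitions of $\{1,\dots,m\}$. Hence $M_{2m}(a,0)$ is at least $\theta^m$ times the $m$th Bell number, which grows faster than exponentially. So $\LL_{\Pi^K}$ has unbounded support, and the same argument applies to $\LL_{\eta\Pi^K}$ for any $\eta>0$.

The entries of $H$ that exceed $K$ in modulus form an Erd\H os--R\'enyi graph of bounded mean degree. For some $\eta>0$, this graph has at least $\eta n$ isolated vertices with probability tending to one. Given the graph, the principal submatrix on $\lfloor\eta n\rfloor$ of these vertices has independent entries distributed as $Y$ conditioned on $|Y|\le K$. Its ESD tends to $\LL_{\eta\Pi^K}$. By interlacing, $\LL_\Pi(|x|\ge u)\ge\eta\,\LL_{\eta\Pi^K}(|x|>u)>0$ for every $u>0$.
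\end{proof}

\section{Perturbation and Concentration of Spectral Distributions}\label{app:pert}

\begin{lemma}\label{lem:pert}
For symmetric $n\times n$ matrices $X$ and $Y$,
\[
\dist(\varrho_X,\varrho_Y)\le\min\big\{n^{-1}\rank(X-Y),\ n^{-1/2}\|X-Y\|_{\mathsf F}\big\}.
\]
In particular, adding $A[h]$ to a random symmetric matrix changes its expected ESD by at most $\min\{\|h\|_0,\|h\|_2\}$. Moreover, $\dist(\varrho_X,\EE\varrho_X)\to0$ almost surely when $X$ is any of $A$, $B$, $H$, $J$, or a deterministic shift of one of them.
\end{lemma}
\begin{proof}
By integration by parts, $\dist$ is at most the Kolmogorov distance. The two bounds then follow from the rank inequality and the Hoffman--Wielandt inequality \cite[Appendix A]{BS}. For the consequence, note that $A[h]$ has at most $n\|h\|_0$ nonzero entries in expectation, and that $\EE\|A[h]\|_{\mathsf F}^2\le n\|h\|_2^2$.

Each matrix listed is a function of $n$ independent vectors, the $i$th of which affects only row and column $i$. For $B$, this vector consists of the $i$th column of $W$ and $(H_{ij})_{j<i}$. Changing one vector is a perturbation of rank at most two. For every half-line $S$, McDiarmid's inequality gives
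\[
\PP\big(|\varrho_X(S)-\EE\varrho_X(S)|>\delta\big)\le2e^{-n\delta^2/2}.
\]
Apply this to the open and closed half-lines ending at $O(1/\delta)$ quantiles of $\EE\varrho_X$. The Borel--Cantelli lemma then shows that the Kolmogorov distance tends to zero almost surely.
\end{proof}

\end{document}
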